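# The Maximum Score Estimator with Weakly Dependent Data: Sharp Dimension Bounds for the Parameters with Slow Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines at how many parameter values serial dependence can slow down the maximum score estimator. The regressors and errors form a fixed stationary β-mixing sequence. Its marginal law satisfies standard density and median conditions, and nothing further is assumed about its joint laws. If the mixing coefficients are summable, the estimator has the cube root rate and a limit law at almost every regular parameter value. No weaker mixing rate guarantees this. When regressor directions do not repeat, the limit is the one for independent data.

The main result concerns the remaining parameters. Suppose there are at least three regressors and $\beta(s)=O(s^{-L})$, with any $L>0$. For every slower polynomial rate we find the largest possible Hausdorff dimension of the set of regular parameters at which the estimator is that slow. The answer is an explicit function with jumps, and a single sequence attains it at all rates at once. For $L\ge2$ the cube root rate can fail only on a set of dimension at most one. Dimension one occurs even under exponential mixing.

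Keywords: Cube root asymptotics, Absolute regularity, Maximum score estimator, Hausdorff dimension.

Short Title: Slow Parameters.

MSC: primary 62F12, secondary 60F17, 28A80.

## 1 Introduction

An M-estimator with a discontinuous objective function often converges at rate $n^{1/3}$. Kim and Pollard (1990) established this rate and the limit law for independent observations. Their leading econometric example is the maximum score estimator of Manski (1985). Caner (2006) asked what remains true for β-mixing data with polynomially decaying coefficients. He stated the cube root rate for maximum score when $\beta(s)=O(s^{-L})$ with $L>1$, and he left the limit law open.

The closest later work is Seo and Otsu (2018). Their limit theory requires exponential mixing, a Lindeberg-type condition and the existence of a local long-run covariance. Anevski and Hössjer (2006) treat order restricted estimators with dependent data, and de Jong and Woutersen (2011) treat dynamic binary choice.

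It turns out that the answer to Caner's question depends on the parameter. Only observations near the hyperplane $x'\tau_0=0$ matter. A sequence can linger near that hyperplane and still mix quickly, so the cube root rate can fail even under exponential mixing. However, one sequence cannot linger near too many hyperplanes. We therefore fix the law of the regressors and errors, let $\tau_0$ vary, and measure the set on which the estimator is slow.

The main contribution is the sharp bound for this set. Let there be $d+1\ge3$ regressors, let the marginal law satisfy Assumptions C.1–C.2 below, and let $\beta(s)=O(s^{-L})$. Put $\ell=L(1+\gamma)$. The regular parameters with convergence exponent at most $1/(3+\gamma)$, $\gamma>0$, form a set of Hausdorff dimension at most

$$
D(\gamma)=\begin{cases} d, & \ell\le 1,\\[2pt] 1+(2-\ell)\min\{d-1,\lfloor 1/(\ell-1)\rfloor\}, & 1<\ell\le 2,\\[2pt] 1-L\gamma, & \ell>2.\end{cases}\tag{1}
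$$

A negative value means that the set is empty. The set on which the cube root rate fails has dimension at most $D(0)$. One sequence attains all these bounds.

We also obtain the limit law. If $\sum_s\beta(s)<\infty$, it exists at almost every regular parameter, and summability cannot be weakened. When different observations do not share discontinuities, the argument covers a general class of bounded criteria and gives the Kim–Pollard limit.

Several tools come from related literature. Coupling blocks to bound empirical processes follows Doukhan, Massart and Rio (1995). Recording β-mixing in a weighted measure is an idea found in Viennet (1997) and Rio (2017). That local statistics of mixing data can behave as in the independent case is familiar from Robinson (1983), under conditions on joint densities. Our examples, like those of Doukhan, Massart and Rio (1994), hold an observation fixed for long periods.

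The geometric step belongs to the theory of Radon transforms and projections of fractal measures. See Oberlin (2006), Dąbrowski, Orponen and Villa (2022), Liu (2022), and, for line projections in all dimensions, Yi (2026). We claim no novelty for the exponents in that step, but we prove the spherical, maximal form that we need.

Section 2 collects definitions. Section 3 treats general M-estimators. Section 4 treats maximum score and contains the main theorem. Section 5 concludes, and all proofs are collected in the Appendix. We write $\|\cdot\|$ for the Euclidean norm, $\Longrightarrow$ for weak convergence, $\dim$ for Hausdorff dimension, and $\nu f=\int f\,d\nu$. Positive constants $c,C$ may change from line to line.

## 2 Basic Empirical Process and Dimension Theory

Let $\{W_t:t\in\mathbb Z\}$ be strictly stationary, with values in a Borel subset $\mathcal W$ of a Euclidean space. Its marginal law is $P$, and $P_n$ is the empirical measure of $W_1,\dots,W_n$. All function classes below are jointly Borel in the observation and a Euclidean index, so suprema are measurable after completion.

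**Definition 1 (β-mixing).** *The coefficient $\beta(s)$ is the total variation distance between the joint law of $((W_t)_{t\le0},(W_t)_{t\ge s})$ and the product of its two marginals.*

By Berbee (1979), on an extended space there is a copy $(W_t^*)_{t\ge s}$ of $(W_t)_{t\ge s}$ that is independent of $(W_t)_{t\le0}$ and differs from the original with probability $\beta(s)$.

**Definition 2 (Euclidean class).** *A class $\mathcal M$ with envelope $M$ is Euclidean if there are constants $A,v$ with the following property. For every finitely supported measure $R$ and every $0<\epsilon\le1$, a subset whose $L_2(R)$ distances all exceed $\epsilon(RM^2)^{1/2}$ has at most $A\epsilon^{-v}$ elements.*

Every subclass of a VC-subgraph class is Euclidean for each of its envelopes, with constants depending only on the VC index (van der Vaart and Wellner, 1996, Theorem 2.6.7). For a Euclidean class, independent variables $X_i$ and constants $a_i$, symmetrization and chaining give

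$$
E\sup_{m\in\mathcal M}\Big|\sum_i a_i\{m(X_i)-Em(X_i)\}\Big|\le C\Big(\sum_i a_i^2EM(X_i)^2\Big)^{1/2},\tag{2}
$$

where $C$ depends only on $A,v$ (Pollard, 1990, Section 7).

**Definition 3 (Frostman measure).** *A probability measure $\mu$ is $\alpha$-Frostman if $\mu(B)\le Cr^\alpha$ for every ball $B$ of radius $r$.*

A Borel set of dimension greater than $\alpha$ carries an $\alpha$-Frostman measure with finite energy $\iint\|\theta-\vartheta\|^{-\alpha}d\mu\,d\mu$. If $\alpha$ is less than an integer $m$, the projection of this measure on almost every $m$-dimensional subspace also has finite $\alpha$-energy (Mattila, 1995, Chapters 8 and 9).

## 3 Limit Law for Parametric Extremum Estimators

The parameter space $\Upsilon$ is either a closed cube in $R^d$ or the unit sphere in $R^{d+1}$. Its volume measure is $\sigma$. Put

$$
S_n(\tau)=\frac1n\sum_{t=1}^nf(W_t,\tau),\qquad S(\tau)=Pf(\cdot,\tau),
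$$

and let $S_n(\hat\tau_n)\ge\sup_\tau S_n(\tau)-o_p(n^{-2/3})$. On the cube, $\tau_0\oplus h$ means $\tau_0+h$. On the sphere it means $(\tau_0+h)/\|\tau_0+h\|$, with $h\perp\tau_0$. Write $m_\tau=f(\cdot,\tau)-f(\cdot,\tau_0)$.

**Assumption A.1.** *$\sum_s\beta(s)<\infty$.*

**Assumption A.2.** *To each $w$ correspond a closed set $\Gamma(w)\subset\Upsilon$ and a measure $\sigma_w$ on it, both measurable in $w$. They satisfy $\sigma_w(\Upsilon)\le C$, and $\sigma_w(B(\tau,\delta))\ge c\delta^{d-1}$ for $\tau\in\Gamma(w)$ and $\delta\le1$.*

**Assumption A.3.** *The functions $f(\cdot,\tau)$ are uniformly bounded and form a VC-subgraph class. Moreover $|f(w,\tau_1)-f(w,\tau_2)|\le C\|\tau_1-\tau_2\|$ whenever $\|\tau_1-\tau_2\|<\operatorname{dist}(\tau_1,\Gamma(w))$.*

**Assumption A.4.** *$S$ has a well separated maximum at an interior point $\tau_0$, and $S(\tau_0\oplus h)-S(\tau_0)=-\frac12h'Vh+o(\|h\|^2)$ with $V$ positive definite.*

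**Assumption A.5.** *$P(m_{\tau_1}-m_{\tau_2})^2\le C\|\tau_1-\tau_2\|$ near $\tau_0$, and the limit*

$$H_0(h_1,h_2)=\lim_{\delta\downarrow0}\delta^{-1}P\,m_{\tau_0\oplus\delta h_1}m_{\tau_0\oplus\delta h_2}$$

*exists. For the continuous centered Gaussian process $Z$ with covariance $H_0$, the function $Z(h)-\frac12h'Vh$ almost surely has a unique maximizer.*

**Assumption A.6.** *$\sigma_{W_0}(\Gamma(W_s))=0$ almost surely, for each $s\ge1$.*

The set $\Gamma(w)$ is the hypersurface across which the criterion may jump. Assumptions A.2–A.5 involve only the criterion and the marginal law. Assumption A.6 says that different observations do not share a piece of hypersurface. It does not require joint densities.

The first lemma records the dependence in measures that do not involve the function class.

**Lemma 1.** *For every stationary sequence there are measures $B_j$, $j\ge0$, with $B_j\le4P$ and $B_j(\mathcal W)\le4\beta(2^j)$, such that the following holds. For every Euclidean class with envelope $M\le1$ and every $J\ge0$ with $2^J\le n$,*

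$$
E\sup_{m\in\mathcal M}|(P_n-P)m|\le C\left\{\Big(\frac{PM+\sum_{j<J}2^jB_jM}{n}\Big)^{1/2}+\Big(\frac{2^J}{n}\Big)^{1/2}PM+B_JM\right\}.
$$

The second lemma shows that these measures cannot concentrate near many parameters. Put

$$A(\tau,\delta)=\{w:\operatorname{dist}(\tau,\Gamma(w))\le\delta\},\qquad \nu^*(\tau)=\sup_{0<\delta\le1}\nu(A(\tau,\delta))/\delta .$$

**Lemma 2.** *Let Assumption A.2 hold.*

*(a) If $\nu_1\ge\nu_2\ge\cdots$ are finite measures, then each $\nu_i^*$ is finite almost everywhere. If their masses tend to zero, then $\nu_i^*\to0$ almost everywhere.*

*(b) For each $s\ge1$ and almost every $\tau$,*

$$\Pr\{W_0,W_s\in A(\tau,\delta),\ \sigma_{W_0}(\Gamma(W_s))=0\}=o(\delta).$$

**Theorem 1.** *Under Assumptions A.1–A.2 there is a null set $\mathcal N\subset\Upsilon$ that depends only on the law of $\{W_t\}$ and on $(\Gamma,\sigma_w)$, with the following properties. For every criterion satisfying A.3–A.4 with $\tau_0\notin\mathcal N$,*

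$$n^{1/3}(\hat\tau_n-\tau_0)=O_p(1).$$

*If A.5–A.6 also hold, then*

$$n^{1/3}(\hat\tau_n-\tau_0)\Longrightarrow\arg\max_h\{Z(h)-\tfrac12h'Vh\}.$$

**Remark.** This is the limit for independent data with marginal law $P$. The theorem is useful when $\tau_0$ can vary while the law of $\{W_t\}$ stays fixed. That is the case when $W_t$ collects regressors and errors, and $\tau_0$ enters the criterion through the response.

## 4 Maximum Score Estimator

Let $W_t=(x_t,u_t)$, with $x_t\in R^{d+1}\setminus\{0\}$, and let $\Upsilon$ be the unit sphere. We observe $x_t$ and $y_t=\operatorname{sgn}(x_t'\tau_0+u_t)$. The estimator $\hat\tau_n$ is any measurable maximizer of

$$S_n(\tau)=\frac1n\sum_{t=1}^ny_t1_{\{x_t'\tau\ge0\}}.$$

The law of $\{W_t\}$ does not depend on $\tau_0$. Put $z_t=x_t/\|x_t\|$ and $e_t=u_t/\|x_t\|$.

**Assumption C.1.** *$z_t$ has a continuous density $g$, and $(z_t,e_t)$ has a continuous density $\varphi$. They satisfy $cg(z)\le\varphi(z,v)\le Cg(z)$ for $|v|\le1$.*

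**Assumption C.2.** *$\Pr(u_t\ge0\mid z_t)=1/2$.*

For example, $x_t$ may consist of an intercept and regressors with a continuous, compactly supported density. It then suffices that $u_t$ have a positive, jointly continuous conditional density with median zero.

Write $\tau^\perp=\{z\in\Upsilon:z'\tau=0\}$. The *regular* parameters form the open set

$$\Theta=\{\tau: g\text{ does not vanish identically on }\tau^\perp\}.$$

These are the values at which the population criterion has a nonsingular Hessian. If $g>0$, then $\Theta=\Upsilon$.

### 4.1 The Limit Law at Almost Every Parameter

For this estimator Assumption A.6 can be dropped. Define $\omega=g+2\sum_{s\ge1}\omega_s$, where

$$\omega_s(z)=g(z)\,E\big[\operatorname{sgn}(u_0u_s)\,(1_{\{z_s=z_0\}}-1_{\{z_s=-z_0\}})\,\big|\,z_0=z\big].$$

**Theorem 2.** *Let $d\ge1$, and let A.1, C.1 and C.2 hold. For almost every $\tau_0\in\Theta$,*

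$$n^{1/3}(\hat\tau_n-\tau_0)\Longrightarrow\arg\max_{h\perp\tau_0}\{Z(h)-\tfrac12h'Vh\},\qquad V=2\int_{\tau_0^\perp}zz'\varphi(z,0)\,dz.$$

*Here $Z$ is a continuous centered Gaussian process with $Z(0)=0$ and*

$$E\{Z(h_1)-Z(h_2)\}^2=\int_{\tau_0^\perp}|z'(h_1-h_2)|\,\omega(z)\,dz.$$

*If $\Pr(z_s=\pm z_0)=0$ for all $s\ge1$, then $\omega=g$, and the limit is the one for independent data.*

### 4.2 The Exceptional Parameters

Define the convergence exponent

$$\rho(\tau_0)=\sup\{a\ge0:n^a(\hat\tau_n-\tau_0)=O_p(1)\},$$

and the sets

$$E_0=\{\tau_0\in\Theta:n^{1/3}(\hat\tau_n-\tau_0)\text{ is not }O_p(1)\},\qquad E_\gamma=\Big\{\tau_0\in\Theta:\rho(\tau_0)\le\frac1{3+\gamma}\Big\}\quad(\gamma>0).$$

These sets decrease as $\gamma$ increases. Their size is governed by averages over slabs,

$$T(\theta,\delta)=\{z\in\Upsilon:|z'\theta|\le\delta\},\qquad R_\delta F(\theta)=\delta^{-1}\int_{T(\theta,\delta)}F\,d\sigma .$$

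We identify a slab with the set of observations whose direction lies in it.

**Lemma 3.** *Let $d\ge2$, $1<q<\infty$ and $1/q+1/\tilde q=1$. The following bounds hold for all $F\ge0$.*

*(a) If $\mu$ is $\alpha$-Frostman, $0<\alpha<1$ and $\tilde q>1+\alpha$, then $\int R_\delta F\,d\mu\le C\delta^{-(1-\alpha)/\tilde q}\|F\|_{\tilde q}$ for $\delta\le1$.*

*(b) Let $1\le k\le d-1$ be an integer, $0<a<1$ and $2\le q<1+k/(1-a)$. If $k<d-1$, suppose also that $q<k+2$. Then every Borel set of dimension greater than $k+a$ carries a probability measure $\mu$ with*

$$\int\sup_{\delta\le1}R_\delta F\,d\mu\le C\|F\|_{\tilde q}.$$

We can now state the main theorem. The function $D$ is given by (1).

**Theorem 3.** *Let $d\ge2$ and $L>0$, and let $P$ satisfy C.1–C.2.*

*(i) For every stationary sequence with marginal $P$ and $\beta(s)=O(s^{-L})$, and every $\gamma\ge0$, we have $\dim E_\gamma\le D(\gamma)$ if $D(\gamma)\ge0$. If $D(\gamma)<0$, then $E_\gamma$ is empty.*

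*(ii) There is one such sequence for which $E_\gamma$ is nonempty and $\dim E_\gamma=D(\gamma)$ for every $\gamma\ge0$ with $D(\gamma)\ge0$. If $L<1$, this sequence also has $E_{1/L-1}=\Theta$.*

The last theorem shows that neither summability nor the words "almost every" can be removed from Theorem 2.

**Theorem 4.** *Let $d\ge1$, let $P$ satisfy C.1–C.2, and let $\bar\beta(s)>0$ be nonincreasing with limit zero.*

*(i) If $\sum_s\bar\beta(s)=\infty$, some stationary sequence with marginal $P$ and $\beta\le\bar\beta$ has $E_0=\Theta$.*

*(ii) However fast $\bar\beta$ decays, some stationary sequence with marginal $P$ and $\beta\le\bar\beta$ has $\dim E_0\ge1$.*

**Remarks.** In the first three remarks $d\ge2$.

1. For $L>1$ we have $D(0)\le\max\{1,1/(L-1)\}$. This bound does not grow with the number of regressors. For $L\ge2$, and for exponential mixing, the largest possible dimension of $E_0$ is exactly one.

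2. For every $L>0$, $\rho(\tau_0)\ge\min\{1/3,L/(2L+1)\}$ at almost every regular parameter. For $L<1$ this cannot be improved.

3. Take $L=3/2$ and $d\ge3$. Then $D(0)=2$. For $0<\gamma\le1/3$ we have $D(\gamma)=\frac32(1-\gamma)$, and for $\gamma>1/3$ we have $D(\gamma)=1-\frac32\gamma$. The jumps have a geometric source. The worst sequences linger near subspheres of codimension $k+1$, each of which lies in a $k$-parameter family of hyperplanes, and $k$ is an integer.

4. Theorem 4(ii) shows that Proposition 2 of Caner (2006) does not hold at every parameter. Its proof checks $L_2$ continuity, whereas the maximal inequality that it uses needs an $L_{2r}$ bound with $r>1$. Theorem 2 restores the conclusion almost everywhere under C.1–C.2. Likewise, the pointwise rate derived from Lemma M of Seo and Otsu (2018) needs more than exponential mixing and conditions on the marginal law.

5. The lower bounds concern the maximum score estimator, not all estimators, and the examples contain repeated observations. Models with lagged responses among the regressors are not covered, because the law of their regressors changes with $\tau_0$.

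## 5 Conclusion

For a fixed process of regressors and errors satisfying C.1–C.2, summability is the exact condition on the β-mixing rate for cube root asymptotics of maximum score at almost every regular parameter. With polynomial mixing and at least three regressors, formula (1) gives the largest possible dimension of the parameters that converge at each slower rate. It would be natural to seek the corresponding formula for criteria that jump across curved hypersurfaces.

## Appendix

**Proof of Lemma 1.** Put $q=2^j$, and let $(W_t^*)_{t\ge q}$ be Berbee's copy. Define

$$\nu_t(A)=E\big[\{1_A(W_t)+1_A(W_t^*)\}1_{\{W_t\ne W_t^*\}}\big],\qquad B_j=\sum_{t\ge q}qt^{-2}\nu_t .$$

We have $\nu_t\le2P$ and $\nu_t(\mathcal W)\le2\beta(q)$, and the weights sum to at most 2. This gives the bounds on $B_j$. Also $\sum_{q\le t<(N+1)q}\nu_t\le(N+1)^2qB_j$ for every integer $N\ge1$. We record three facts that will be used again.

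*Covariances.* For $s\ge q$ we have $\operatorname{Cov}(f_1(W_0),f_2(W_s))=Ef_1(W_0)\{f_2(W_s)-f_2(W_s^*)\}$. Hence, if $|f_1|\le1$ and $f_2$ is bounded,

$$\sum_{2^j\le s<2^{j+1}}|\operatorname{Cov}(f_1(W_0),f_2(W_s))|\le4\cdot2^jB_j|f_2|.\tag{3}$$

Let a bar denote summation over a block of $b$ consecutive observations. Then (3) gives

$$E\bar M^2\le b^2(PM)^2+bPM+8b\sum_{2^j<b}2^jB_jM.\tag{4}$$

*Coupling.* Consider blocks of length $Nq$ separated by gaps of at least $q$. Take the conditional law of $(W_t^*)_{q\le t<(N+1)q}$ given $(W_t)_{t\le0}$ and $(W_t)_{q\le t<(N+1)q}$. Apply this kernel, shifted in time, to each block, using fresh randomization each time.

Each copy is independent of the earlier randomizations and of the observations at least $q$ periods before its block, taken together. These variables determine all the earlier copies. The copies are therefore iid. Replacing one block by its copy changes $\bar m$, uniformly over $|m|\le M$, by a variable whose mean is at most

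$$(N+1)^2qB_jM.\tag{5}$$

*Entropy.* The class $\{\bar m\}$ is Euclidean for $\bar M$, with the same constants. The argument is like that of Levental (1988). By Cauchy–Schwarz,

$$(\bar m_1-\bar m_2)^2\le\bar M\sum_t(m_1-m_2)^2(w_t)/M(w_t),$$

where terms with $M(w_t)=0$ are omitted. Given a finitely supported measure $R$ on blocks, put $R_1=\int\bar M\sum_tM(w_t)^{-1}\delta_{w_t}\,dR$. Then $R(\bar m_1-\bar m_2)^2\le R_1(m_1-m_2)^2$ and $R\bar M^2=R_1M^2$, which proves the claim.

Now cut the sample into blocks of length $q=2^J$. Treat the odd and the even blocks separately, using (5) with $N=1$, and then (2) and (4). The incomplete last block contributes at most $2(q/n)PM$. ■

**Proof of Lemma 2.** If $w\in A(\tau,\delta)$, then $\sigma_w(B(\tau,2\delta))\ge c\delta^{d-1}$. Hence

$$\nu(A(\tau,\delta))/\delta\le C\delta^{-d}\tilde\nu(B(\tau,2\delta)),\qquad \tilde\nu=\int\sigma_w\,d\nu(w).$$

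The Hardy–Littlewood maximal inequality gives $\sigma\{\nu^*>x\}\le C\nu(\mathcal W)/x$. Part (a) follows by monotonicity.

For (b), suppose $W_s\in A(\tau,\delta)$. Then all of $B(\tau,2\delta)$ is within $3\delta$ of $\Gamma(W_s)$. So, for $3\delta\le\epsilon$, the probability in (b) divided by $\delta$ is at most $C\delta^{-d}\tilde\nu_\epsilon(B(\tau,2\delta))$, where

$$\tilde\nu_\epsilon(B)=E\big[\sigma_{W_0}\{\theta\in B:\operatorname{dist}(\theta,\Gamma(W_s))\le\epsilon\}\,1_{\{\sigma_{W_0}(\Gamma(W_s))=0\}}\big].$$

Since $\Gamma(W_s)$ is closed, these measures decrease to zero as $\epsilon\downarrow0$. Apply the maximal inequality again. ■

**Proof of Theorem 1.** Put $Q_J=\sum_{j\ge J}2^jB_j$. By A.1 these are finite measures whose masses tend to zero. Choose $\mathcal N$ so that outside it $P^*$ and $Q_0^*$ are finite, $Q_J^*\to0$, and Lemma 2(b) holds for every $s$.

By A.3, the class $\{m_\tau:\|\tau-\tau_0\|\le\delta\}$ has envelope $CM_\delta$, where $M_\delta=\max\{1_{A(\tau_0,\delta)},\delta\}$. For $\delta\le1$,

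$$PM_\delta\le C\delta,\qquad Q_JM_\delta\le\epsilon_J\delta,\tag{6}$$

with $\epsilon_0<\infty$ and $\epsilon_J\downarrow0$.

*Step 1: the rate.* Apply Lemma 1 with a constant envelope, letting first $n$ and then $J$ tend to infinity. This gives a uniform law of large numbers, and hence consistency. Only $\beta(s)\to0$ is needed here.

Next take $2^J$ of order $n^{1/3}$. For $n^{-1/3}\le\delta\le1$, Lemma 1 and (6) give

$$E\sup_{\|\tau-\tau_0\|\le\delta}|(P_n-P)m_\tau|\le C\delta n^{-1/3}.$$

Let $\delta=2^in^{-1/3}$ be small, with $i$ large. Suppose that the optimization error is at most $n^{-2/3}$ and that $\delta/2<\|\hat\tau_n-\tau_0\|\le\delta$. By A.4 the supremum above is then at least $c\delta^2$, which has probability at most $C2^{-i}$. Summing over $i$ proves the rate. Of the properties defining $\mathcal N$, this step used only that $P^*(\tau_0)$ and $Q_0^*(\tau_0)$ are finite.

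*Step 2: weak convergence.* Now let $\delta=n^{-1/3}$, write $m_h$ for $m_{\tau_0\oplus\delta h}$, and put

$$Z_n(h)=\delta\sum_{t=1}^n\{m_h(W_t)-Pm_h\}.$$

Assume the $L_2$ bound in A.5. Assume also that the limits

$$H_s(h_1,h_2)=\lim\delta^{-1}Em_{h_1}(W_0)m_{h_2}(W_s),\qquad s\in\mathbb Z,\tag{7}$$

exist. We show that on each ball $\|h\|\le K$, $Z_n$ converges weakly to a continuous centered Gaussian process with covariance $H=\sum_sH_s$. By (3) and (6),

$$\delta^{-1}\sum_{|s|\ge2^j}|\operatorname{Cov}(m_{h_1}(W_0),m_{h_2}(W_s))|\le C\epsilon_j,\tag{8}$$

so this series converges.

Choose $q=2^J$ so that $q\delta\to0$ slowly enough that $\epsilon_J/(q\delta)\to0$. Fix $N$, and cut the sample into alternating long blocks of length $Nq$ and short blocks of length $q$. The observations left over contribute $O(q\delta)$. By (5) and (6), replacing each of the two families of blocks by independent copies changes $Z_n$ by $O_p(\epsilon_J/(q\delta))$ in the uniform norm. By (2) and (4), the copied short blocks contribute at most $CN^{-1/2}$ in mean.

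For the copied long blocks we use Theorem 2.11.1 of van der Vaart and Wellner (1996). It gives weak convergence of a sum of independent processes under the following four conditions.

* The Lindeberg condition holds, because each summand is bounded by $CNq\delta\to0$.
* The random entropy condition holds, because the block class is Euclidean and, by (4), the sum of the squared envelopes has bounded mean.
* The summed mean square increments must vanish uniformly over $\|h_1-h_2\|\le\eta_n$, for any $\eta_n\to0$. For every $j$, A.5 and (8) bound them by $C(2^j\eta_n+\epsilon_j+Nq\delta)$.
* The covariances converge to $\frac N{N+1}H$, by (7), (8) and $Pm_h=O(\delta)$.

Letting $N\to\infty$ proves the claim.

*Step 3: the limit law.* Under A.6, Lemma 2(b) and (6) give $EM_{K\delta}(W_0)M_{K\delta}(W_s)=o(\delta)$. Hence $H_s=0$ for $s\ne0$. Also $n^{2/3}Pm_h\to-\frac12h'Vh$ uniformly on balls. Steps 1 and 2 and the argmax theorem (van der Vaart and Wellner, 1996, Theorem 3.2.2) complete the proof. ■

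**Proof of Theorem 2.** Assumptions A.2–A.3 hold with $\Gamma(w)=z^\perp$ and its surface measure. We have $T(\tau,\delta/2)\subset A(\tau,\delta)\subset T(\tau,\delta)$. If $\|\tau-\tau_0\|\le\delta$, then $|m_\tau|\le1_{T(\tau_0,\delta)}$. Since $g$ is bounded, $P(T(\tau,\delta))\le C\delta$ for every $\tau$, and the $L_2$ bound in A.5 follows.

By C.1–C.2,

$$g(z)E(y\mid z)=2\int_{-z'\tau_0}^0\varphi(z,v)\,dv .\tag{9}$$

Thus $E(y\mid z)$ has the sign of $z'\tau_0$ and is comparable to it in size. Consequently $S(\tau_0)-S(\tau)$ is the integral of $|E(y\mid z)|g(z)$ over the wedge where $z'\tau$ and $z'\tau_0$ have different signs. This integral is positive for $\tau_0\in\Theta$ and $\tau\ne\tau_0$, and it is continuous in $\tau$.

Use the coordinates $z=v\tau_0+(1-v^2)^{1/2}\zeta$, $\zeta\in\tau_0^\perp$. For $\tau=\tau_0\oplus\delta h$, the wedge consists of the $v$ between $0$ and $-\delta\zeta'h+O(\delta^2)$. Integrating (9) over it gives A.4 with the stated $V$. This matrix is positive definite on the tangent space, because $g>0$ on a relatively open part of $\tau_0^\perp$.

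Put $\Delta_h(z)=1_{\{z'(\tau_0+\delta h)\ge0\}}-1_{\{z'\tau_0\ge0\}}$. For continuous $F$, the same coordinates give

$$\delta^{-1}\int\Delta_{h_1}\Delta_{h_2}F\,d\sigma\to\frac12\int_{\tau_0^\perp}\big(|z'h_1|+|z'h_2|-|z'(h_1-h_2)|\big)F(z)\,dz.\tag{10}$$

For integrable $F$, (10) holds for all $h_1,h_2$ at almost every $\tau_0$. To see this, take continuous $F_i$ with $\sum_i\|F-F_i\|_1<\infty$. Lemma 2(a), applied to the densities $\sum_{l\ge i}|F-F_l|$, controls the error on the left. The identity $\int(\int_{\tau^\perp}|F|)\,d\sigma(\tau)=c\|F\|_1$ controls the error on the right.

We now compute (7). For $s=0$, use (10) with $F=g$. For $s\ge1$, Lemma 2(b) allows us to discard the event $z_s\ne\pm z_0$. We may also replace $y_0y_s$ by $\operatorname{sgn}(u_0u_s)$. This is justified by Lemma 2(a), applied to the measures $\Pr(W_0\in\cdot\,,\ \min(|e_0|,|e_s|)\le1/i)$. Since $\Delta_h(-z)=-\Delta_h(z)$ almost everywhere, $H_s$ is given by (10) with $F=\omega_s$.

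Furthermore $\|\omega_s\|_1\le\Pr(z_s=\pm z_0)\le\beta(s)$. We may therefore sum under the integral for almost every $\tau_0$. Step 2 above gives the stated process $Z$.

It remains to check that the maximizer is unique. By scaling, $E\sup_{\|h\|\le2^i}|Z(h)|=C2^{i/2}$, so $Z(h)=o(\|h\|^2)$ at infinity almost surely. Consider

$$Z(h)-\tfrac12h'Vh+h'Va .$$

Its maximum over $h$ is a finite convex function of the vector $a$. Wherever that function is differentiable, the maximizer is unique, and this is the case for almost every $a$. Since $Z$ has stationary increments, the probability of uniqueness does not depend on $a$. By Fubini's theorem it equals one. The argmax theorem now applies. ■

**Proof of Lemma 3.** Put $N_\delta(x)=\delta^{-1}\mu\{\theta:|x'\theta|\le\delta\}$, so that $\int R_\delta F\,d\mu=\int FN_\delta\,d\sigma$. Let $\varrho(\theta,\vartheta)=\min\|\theta\pm\vartheta\|$.

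(a) The intersection of $T(\theta,\delta)$ and $T(\vartheta,\delta)$ has measure at most $C\delta^2/\varrho(\theta,\vartheta)$. Fix $\theta$ and $r\ge\delta$. The points $\vartheta$ with $\varrho\le r$ contribute at most $Cr^\alpha$ to $\delta N_\delta$. The contribution of the other points has integral at most $C\delta^2r^{\alpha-1}$ over $T(\theta,\delta)$. By Markov's inequality, for a suitable $C_1$,

$$\sigma\{z\in T(\theta,\delta):\delta N_\delta(z)>C_1r^\alpha\}\le C\delta^2/r .$$

The assumption on $\tilde q$ means that $\alpha(q-1)<1$. Summing over $r=2^i\delta$ therefore gives

$$\int_{T(\theta,\delta)}(\delta N_\delta)^{q-1}d\sigma\le C\delta^{1+\alpha(q-1)} .$$

Integration with respect to $\mu(d\theta)$ yields $\|N_\delta\|_q^q\le C\delta^{-(1-\alpha)(q-1)}$. Hölder's inequality proves (a).

(b) Put $\alpha=k+a$, $m=k+2$ and $\kappa(r)=(r-1)(1-a)-k$. Then $\kappa(q)<0$ and $\kappa(2)=1-\alpha<0$. By monotone convergence and Hölder's inequality, it is enough to bound the $L_q$ norm of

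$$N(z)=\int\delta(\theta)^{-1}1_{\{|z'\theta|\le\delta(\theta)\}}\,d\mu(\theta)$$

uniformly over measurable functions $\delta(\theta)$ with finitely many values in $(0,1]$.

*Step 1: frequency decomposition.* Let $\mu$ be $\alpha$-Frostman. Choose an even Schwartz function $\phi\ge0$ such that $\phi\ge1$ on $[-2,2]$ and $\hat\phi$ is supported in $[-1,1]$. Let $(\chi_j)_{j\ge0}$ be an even smooth dyadic partition of unity, with $\chi_j$ supported in $2^{j-1}\le|\lambda|\le2^{j+1}$ for $j\ge1$. Let $\psi_{j,\delta}$ have Fourier transform $\hat\phi(\delta\lambda)\chi_j(\lambda)$. This function vanishes if $2^{j-1}>1/\delta$. Two integrations by parts give

$$|\psi_{j,\delta}(v)|\le C2^j(1+2^j|v|)^{-2}.$$

Put $G_j(x)=\int\psi_{j,\delta(\theta)}(x'\theta)\,d\mu(\theta)$, and take its norms over the shell $1\le\|x\|\le2$. For $1\le r\le2$ we have $N(z)\le\sum_jG_j(rz)$. Hence

$$\|N\|_q\le C\sum_j\|G_j\|_q.\tag{11}$$

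The bound on $\psi_{j,\delta}$ gives $|G_j(rz)|\le C\sum_{i=0}^j2^{i-j}N_{2^{-i}}(z)$. So, for $b\ge0$ and $1\le p\le\infty$,

$$\|N_\delta\|_p\le C\delta^{-b}\text{ for all }\delta\le1\quad\text{implies}\quad\|G_j\|_p\le C2^{jb}.\tag{12}$$

Let $X$ be a standard normal vector. Apply Fourier inversion to $EG_j(X)^2$, and use

$$\|\lambda_1\theta+\lambda_2\vartheta\|^2\ge(\lambda_2+\lambda_1\theta'\vartheta)^2+\lambda_1^2\varrho(\theta,\vartheta)^2/2 .$$

Integrating first in $\lambda_2$, we obtain

$$\|G_j\|_2^2\le CEG_j(X)^2\le C2^j\iint e^{-c4^j\varrho^2}d\mu\,d\mu\le C2^{j\kappa(2)}.\tag{13}$$

*Step 2: the case $d=k+1$.* A slab is covered by $C\delta^{-k}$ balls of radius $\delta$, so $\|N_\delta\|_\infty\le C\delta^{a-1}$. By (12) and (13),

$$\|G_j\|_r^r\le\|G_j\|_2^2\,\|G_j\|_\infty^{r-2}\le C2^{j\kappa(r)},\qquad r\ge2.$$

Taking $r=q$ in (11) proves (b) in this case, for any $\alpha$-Frostman measure. Taking $r=m$ and a constant $\delta(\theta)$ gives

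$$\|N_\delta\|_m^m\le C\delta^{-\kappa_*}\quad\text{whenever }\max\{\kappa(m),0\}<\kappa_*\le m.\tag{14}$$

This also holds for $\delta>1$, where $N_\delta=1/\delta$.

*Step 3: the case $d>k+1$.* After a rotation, the given set has dimension greater than $\alpha$ within the cap $\theta_1\ge1/2$. Apply the projection result of Section 2 in the chart $(\theta_2,\dots,\theta_{d+1})/\theta_1$, with a subspace of dimension $k+1$. Then restrict the measure to a set on which the $\alpha$-potential of its projection is bounded, and normalize.

After a further rotation, we obtain a measure $\mu$ on the given set with the following property. Let $\Pi$ be the projection on the first $m$ coordinates. Then $\|\Pi\theta\|\ge1/2$ on the support of $\mu$, and the image $\bar\mu$ of $\mu$ under $\theta\mapsto\Pi\theta/\|\Pi\theta\|$ is $\alpha$-Frostman. This map is Lipschitz on the cap, so $\mu$ is $\alpha$-Frostman too. The measure $\bar\mu$ lives on a sphere of dimension $k+1$, so its function $\bar N_\delta$ satisfies (14).

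Adding an independent vector to a centered Gaussian vector cannot increase the probability of a symmetric convex set (Anderson, 1955). Thus, for any points $\theta^1,\dots,\theta^m$,

$$\Pr\{\max_i|X'\theta^i|\le\delta\}\le\Pr\{\max_i|X'\Pi\theta^i|\le\delta\}.$$

Integrate this with respect to $\mu^{\otimes m}$. Let $Y$ be standard normal in $R^m$, and note that $\bar N_\delta(Y)=\|Y\|^{-1}\bar N_{\delta/\|Y\|}(Y/\|Y\|)$. We obtain

$$\|N_\delta\|_m^m\le CEN_\delta(X)^m\le CE\bar N_{2\delta}(Y)^m\le C\delta^{-\kappa_*}E\|Y\|^{\kappa_*-m}\le C\delta^{-\kappa_*}.$$

By (12), $\|G_j\|_m^m\le C2^{j\kappa_*}$. Interpolation with (13) gives $\|G_j\|_q^q\le C2^{jb}$, where

$$b=\frac{(m-q)\kappa(2)+(q-2)\kappa_*}{m-2}.$$

Let $\kappa_*$ decrease to $\max\{\kappa(m),0\}$. Then $b$ tends to $\kappa(q)$ if $\kappa(m)\ge0$, and to $(m-q)\kappa(2)/(m-2)$ otherwise. Both limits are negative. Hence the series in (11) converges. ■

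**Proof of Theorem 3(i).** There is nothing to prove if $\ell\le1$. Let $F_j$ be the density of $z$ under $B_j$. By Lemma 1, $F_j\le C$ and $\|F_j\|_1\le C2^{-jL}$. Hence

$$\|F_j\|_{\tilde q}\le C2^{-jL/\tilde q}.\tag{15}$$

We first choose exponents for the case $1<\ell\le2$. Put $k=\min\{d-1,\lfloor1/(\ell-1)\rfloor\}$. Then $D(\gamma)=k+a_0$, where $a_0=1-k(\ell-1)\in[0,1)$. For any $a\in(a_0,1)$,

$$2\le\frac{\ell}{\ell-1}<1+\frac k{1-a},\qquad\text{and}\qquad\frac\ell{\ell-1}<k+2\ \text{ if }k<d-1.$$

So Lemma 3(b) applies, with some $\tilde q<\ell$, to every Borel set of dimension greater than $k+a$.

*The case $\gamma=0$.* Since $D(0)=1$ for all $L\ge2$, we may assume $1<L\le2$. By (15), $F=\sum_j2^jF_j$ belongs to $L_{\tilde q}$ for $\tilde q<L$. Lemma 3(b) therefore shows that $\{\sup_\delta R_\delta F=\infty\}$ has dimension at most $D(0)$. Outside this set $Q_0^*$ is finite, and $P^*$ is finite everywhere. Step 1 of the proof of Theorem 1 then gives the cube root rate.

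*The case $\gamma>0$.* For $0<3\epsilon<\gamma$, let $U_\epsilon$ be the Borel set of those $\theta$ for which infinitely many dyadic $\delta\le1$ admit a $j$ with

$$2^j\le\delta^{-1-\gamma}\qquad\text{and}\qquad2^jR_\delta F_j(\theta)>\delta^{-\gamma+3\epsilon}.\tag{16}$$

We claim that $E_\gamma\subset U_\epsilon$. Let $\tau_0\in\Theta\setminus U_\epsilon$, let $\delta$ be small and dyadic, and let $n\ge\delta^{-3-\gamma+\epsilon}$. Apply Lemma 1 with $M=1_{T(\tau_0,\delta)}$ and the largest $J$ such that $2^J\le\delta^{-1-\gamma+2\epsilon}$. This gives

$$E\sup_{\|\tau-\tau_0\|\le\delta}|(P_n-P)m_\tau|\le C\{(\delta^{1-\gamma+2\epsilon}/n)^{1/2}+\delta^{2+\epsilon}\}\le C\delta^{2+\epsilon/2}.$$

By A.4, the event $\delta/2<\|\hat\tau_n-\tau_0\|\le\delta$ has probability at most $C\delta^{\epsilon/2}$. Summing over these shells and using consistency, we get $\rho(\tau_0)\ge1/(3+\gamma-\epsilon)$. This proves the claim.

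Since $R_\delta F_j\le C$, (16) can hold only if $c\delta^{-\gamma+3\epsilon}\le2^j\le\delta^{-1-\gamma}$. Suppose that a probability measure $\mu$ satisfies

$$\int R_\delta F_j\,d\mu\le C\delta^{-b}2^{-jL/\tilde q}.$$

By Markov's inequality, the set defined by (16) has $\mu$-measure at most $C\delta^{\gamma-3\epsilon-b}2^{j(1-L/\tilde q)}$. This bound is monotone in $j$. At the two ends of the range of $j$, the exponents of $\delta$ tend, as $\epsilon\to0$, to

$$L\gamma/\tilde q-b\qquad\text{and}\qquad\ell/\tilde q-1-b.\tag{17}$$

There are $O(\log(1/\delta))$ values of $j$. So if both numbers in (17) are positive, the Borel–Cantelli lemma gives $\mu(U_\epsilon)=0$ for small $\epsilon$. How small $\epsilon$ must be depends only on the exponents, not on $\mu$. There are three cases.

* If $1<\ell\le2$, take $a$ and $\tilde q<\ell$ as above, and $b=0$. If $\dim U_\epsilon$ exceeded $k+a$, Lemma 3(b) would supply a measure carried by $U_\epsilon$, a contradiction. Let $a\downarrow a_0$.
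* If $\ell>2$ and $L\gamma\le1$, take $\alpha\in(1-L\gamma,1)$, $1+\alpha<\tilde q<\ell-1+\alpha$ and $b=(1-\alpha)/\tilde q$. By Lemma 3(a), $U_\epsilon$ carries no $\alpha$-Frostman measure. Let $\alpha\downarrow1-L\gamma$.
* If $\ell>2$ and $L\gamma>1$, take $\tilde q=b=1$, and let $\mu$ be any point mass. It follows that $U_\epsilon$ is empty. ■

**Construction of the examples.** A *level* consists of a positive integer $\lambda_j$, a number $\eta_j>0$, and a measure $\Lambda_j$ of mass $\pi_j>0$ whose density with respect to $P$ depends only on $z$. We always take $\lambda_{j+1}\ge2\lambda_j$. The levels are grouped into consecutive finite *stages* $\mathcal J_1,\mathcal J_2,\dots$, with $\sum_{j\in\mathcal J_i}\Lambda_j\le2^{-i-1}P$.

Independently for each level $j$ and each date, start a *spell* with probability $\pi_j/\lambda_j$. It lasts $\lambda_j$ periods and carries an independent mark with law $\Lambda_j/\pi_j$. Almost surely, finitely many spells cover each date. Let $W_t$ be the mark of the covering spell of highest level, taking the latest such spell if there are several. If no spell covers $t$, let $W_t$ be an independent draw from a law $P_0$.

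Level $j$ is displayed at a given date with some probability $\tilde\pi_j\le\pi_j$. Take $P_0$ proportional to $P-\sum_j\tilde\pi_j\Lambda_j/\pi_j$. The sequence is then stationary with marginal $P$. Resampling the spells that start at dates $t\le0$ gives a copy of the future that is independent of the past. From date $s$ on, it agrees with the original unless one of those spells, old or new, covers $s$. Hence

$$\beta(s)\le2\sum_{\lambda_j>s}\pi_j.\tag{18}$$

Give stage $i$ a radius $\delta_i$, and put

$$I_i=\sum_{j\in\mathcal J_i}\lambda_j\eta_j,\qquad\bar\lambda_i=\max_{j\in\mathcal J_i}\lambda_j,\qquad n_i=\lceil I_i/(i\delta_i^3)\rceil,$$

with $\bar\lambda_0=n_0=1$. We require

$$I_i\ge i^2\bar\lambda_{i-1},\qquad i\delta_i\le\min\{1,I_i/\bar\lambda_i\},\qquad\sum_{j\in\mathcal J_i}\pi_j\le2^{-i}\big/\max_{l<i}n_l.\tag{19}$$

Call $\tau_0$ *exposed* at stage $i$, with constant $K$, if there is a $\tau_1$ within $\delta_i$ of $\tau_0$ such that, for all $j\in\mathcal J_i$,

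$$\Lambda_j(T(\tau_0,r))\le K\eta_jr\quad(r\le\delta_i),\qquad\Lambda_j\{m_{\tau_1}\ne0\}\ge\eta_j\delta_i/K.\tag{20}$$

**Lemma 4.** *Suppose that (19) holds and that $\tau_0\in\Theta$ is exposed at infinitely many stages with the same $K$. Then $\tau_0\in E_0$. If also $\log(I_i/i)/\log(1/\delta_i)\to\gamma>0$ along these stages, then $\tau_0\in E_\gamma$.*

**Proof.** It is enough to show that, for all large $i$ among these stages,

$$\Pr\{\|\hat\tau_{n_i}-\tau_0\|>c\delta_i\}\ge c.\tag{21}$$

Indeed, $n_i\delta_i^3\ge i$, and under the additional hypothesis $n_i=\delta_i^{-3-\gamma+o(1)}$.

Drop the index from $n_i,\delta_i,I_i$. Put $T=T(\tau_0,\delta)$ and $v=n\delta I$. By (19),

$$\bar\lambda_i^2+n^2\delta^4+n\delta\bar\lambda_{i-1}=o(v),\qquad\bar\lambda_i\le n\delta^2=o(n).\tag{22}$$

Let $X_l$ run through the marks and the draws from $P_0$. Let $N_l$ be the number of dates in $[1,n]$ at which $X_l$ is displayed. Then

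$$n\{S_n(\tau)-S_n(\tau_0)\}=\sum_lN_lm_\tau(X_l).$$

For $\|\tau-\tau_0\|\le\delta$, only terms with $X_l\in T$ contribute. Condition on the pattern of spells and on all the indicators $1_T(X_l)$. The $X_l$ remain independent, and each has the same conditional law given its direction as under $P$. By (9), each conditional mean of $m_\tau(X_l)$ is at most $C\delta$ in absolute value. Moreover,

$$E\sum_lN_l1_T(X_l)=nP(T)\le Cn\delta .$$

The conditional means therefore contribute $O_p(n\delta^2)=o_p(v^{1/2})$, uniformly in $\tau$.

By (2), the centered terms from earlier stages and from $P_0$ contribute $O_p((n\delta\bar\lambda_{i-1})^{1/2})=o_p(v^{1/2})$, also uniformly. By (19), a later stage appears in $[1,n]$ with probability at most $2^{-i}$. It remains to study the centered sum $Y(\tau)$ over stage $i$. Put $\Sigma^2=\sum N_l^21_T(X_l)$, the sum being over that stage.

Let $U$ be the sum of the squared lengths of the spells of stage $i$ that lie inside $[1,n]$ and have marks in $T$. By (20) and (22), $EU\ge v/(2K)$ and $\operatorname{Var}U\le\bar\lambda_i^2EU=o((EU)^2)$. A spell of level $j$ overlaps another spell of level at least $j$ with probability at most $2\sum_{l\ge j}\pi_l$. This tends to zero, and the event is independent of the spell's mark. A spell without such an overlap is displayed in full. Hence $\Sigma^2\ge v/(4K)$ with probability tending to one.

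By (20), a mark of stage $i$ that lies in $T$ has $m_{\tau_1}^2=1$ with conditional probability at least $K^{-2}$. So, conditionally, $EY(\tau_1)^2\ge c\Sigma^2$ and $EY(\tau_1)^4\le C\Sigma^4$. Hölder's inequality gives $EY(\tau_1)^+=\frac12E|Y(\tau_1)|\ge c\Sigma$. By the Paley–Zygmund inequality, $Y(\tau_1)\ge c_1\Sigma$ with conditional probability at least $c_1$, for some $c_1>0$.

On the other hand, (2) and (20) give, conditionally,

$$E\sup_{\|\tau-\tau_0\|\le\epsilon\delta}|Y(\tau)|\le CK\epsilon^{1/2}\Sigma .$$

Fix $\epsilon$ so small that this supremum exceeds $c_1\Sigma/2$ with probability at most $c_1/2$. Then, with probability at least $c_1/2-o(1)$, the score at $\tau_1$ exceeds the score at every point within $\epsilon\delta$ of $\tau_0$. This proves (21). ■

**Two kinds of levels.** A *uniform* level has $\Lambda=\eta P$. By (10), every $\tau_0\in\Theta$ is exposed at all sufficiently late stages made of uniform levels, with a constant depending only on $\tau_0$ and $P$.

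For the second kind, choose coordinates and $c_0\le1$ so that $g$ is bounded away from zero on

$$\mathcal C=\{(1,\xi)/\|(1,\xi)\|:\ \xi\in[-c_0,c_0]^d\}.$$

Let $0\le k\le d-1$, let $r$ be small, and let $r\le\Delta\le1$. A *flat* level of stage $i$ has $\eta=2^{-i-1}r^k$. Its measure $\Lambda$ is $2^{-i-1}P$ restricted to

$$\{z\in\mathcal C:\ r<\xi_l\le2r\text{ for }1\le l\le k,\ \ \operatorname{dist}(\xi_d,\Delta\mathbb Z)\le2dr\}.$$

Its mass satisfies

$$\pi\le Cr^{k+1}/\Delta.\tag{23}$$

For $b_0\in[0,c_0/2]$ and $b_1,\dots,b_k\in[0,1]$, let $\theta(b)\in\Theta$ be the unit vector in the direction of $(-b_0,\dots,-b_k,0,\dots,0,1)$. On $\mathcal C$, $z'\theta(b)$ equals $\xi_d-b_0-\sum_{l=1}^kb_l\xi_l$ times a positive factor that is bounded above and below. This gives the first condition in (20) at $\tau_0=\theta(b)$.

Suppose now that $\operatorname{dist}(b_0,\Delta\mathbb Z)\le r$ and $\delta_i\le r$. Obtain $\tau_1$ by adding $c\delta_i$ to $b_0$, with $c$ small. In the resulting wedge, the constraints on $\xi_1,\dots,\xi_k$ imply the constraint on $\xi_d$. This gives the second condition in (20). The constant $K$ does not depend on the level.

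Finally, consider infinitely many stages, each consisting of one flat level, all with the same $k$. Suppose that $r_i\le\Delta_i/4$ and $\log\Delta_i/\log r_i\to a\in[0,1]$. Let $\mathcal B$ be the set of $b_0\in[0,c_0/2]$ that are within $r_i$ of $\Delta_i\mathbb Z$ at all these stages. It contains $0$. If $a>0$ and the $\Delta_i$ decrease fast enough, then $\dim\mathcal B\ge a$.

To see this, renumber these stages consecutively. Each interval of one generation contains $m_i\asymp r_{i-1}/\Delta_i$ intervals of the next, separated by gaps of at least $\Delta_i/2$. By Falconer (2003, Example 4.6),

$$\dim\mathcal B\ge\liminf_i\frac{\log(m_1\cdots m_{i-1})}{-\log(m_i\Delta_i/2)}\ge a .$$

The map $b\mapsto\theta(b)$ is bi-Lipschitz. Hence the parameters exposed at all these stages form a nonempty set of dimension at least $k+a$.

**Proof of Theorem 3(ii).** We use three types of stage. In each, $\pi_j\le C\lambda_j^{-L}$ with one constant $C$. Since the $\lambda_j$ grow geometrically, (18) gives $\beta(s)=O(s^{-L})$.

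*Type A, for a value $\gamma>0$ with $\ell>1$ and $D(\gamma)\ge0$.* Put

$$k=\min\{d-1,\lfloor1/(\ell-1)\rfloor\},\qquad\bar k=\max\{k,1\},\qquad a=D(\gamma)-k\in[0,1).$$

Formula (1) gives $k+1-a=L(k+\bar k\gamma)$. Use one flat level, with

$$\Delta=r^a,\qquad\lambda=\lceil r^{-k-\bar k\gamma}\rceil,\qquad\delta_i=2^{-i-1}r^{\bar k}/i .$$

By (23), $\pi\le C\lambda^{-L}$. Also $I_i\asymp2^{-i}r^{-\bar k\gamma}$. Choose $r$ small enough, given the earlier stages. Then (19) holds, and $\log(I_i/i)/\log(1/\delta_i)\to\gamma$ along these stages. By Lemma 4, infinitely many such stages make $E_\gamma$ nonempty, with dimension at least $k+a=D(\gamma)$.

*Type B, used if $L<1$.* Use one uniform level, with $\eta=r$, $\lambda=\lceil r^{-1/L}\rceil$ and $\delta_i=r/i$, where $r$ is small enough. Then $I_i\asymp r^{1-1/L}$. Infinitely many such stages give $E_{1/L-1}=\Theta$.

*Type C, used if $L=1+1/k$ for an integer $1\le k\le d-1$.* Use flat levels with $\Delta=1$, $r=2^{-l}$ and $\lambda=2^{lk}$, for $l_1\le l\le l_2$. They are carried by disjoint sets, and (23) gives $\pi\le C\lambda^{-L}$. Here $I_i=2^{-i-1}(l_2-l_1+1)$. Choose $l_1$ large, then $l_2$ large, and then $\delta_i\le2^{-l_2}$ small, so that (19) holds. Every $\theta(b)$ with $b_0=0$ is exposed. Infinitely many such stages give $\dim E_0\ge k=D(0)$.

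Among the values of $\gamma$ allowed in Type A, keep those that are rational, those with $L\gamma=1$, and those for which $1/(\ell-1)$ is an integer. This is a countable set. Assign infinitely many stages to each of its members, and to Types B and C when they apply. Construct the stages one after another.

The lower bound now holds at every selected $\gamma$. If $L<1$, Type B gives it whenever $\ell\le1$. At every other $\gamma\ge0$ with $D(\gamma)\ge0$, apart from the case covered by Type C, the function $D$ is positive and right continuous. There the lower bound follows from the monotonicity of $E_\gamma$. Part (i) gives equality. ■

**Proof of Theorem 4.** (i) Use uniform levels with $\lambda=2^l$ and $\eta=\{\bar\beta(2^l)-\bar\beta(2^{l+1})\}/2$, omitting those with $\eta=0$. Any selection of these levels gives $\beta\le\bar\beta$, by (18). Since $\sum_s\bar\beta(s)=\infty$, the sum of $\lambda\eta$ over all $l$ diverges.

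Let stage $i$ use the range $l_1\le l\le l_2$. Choose $l_1$ large enough to make its total mass small, then $l_2$ large enough to make $I_i$ large, and then $\delta_i$ small. In this way (19) holds, and Lemma 4 gives $E_0=\Theta$.

(ii) Let each stage consist of one flat level with $k=0$. First choose $\lambda\ge2^{i+1}i^2\bar\lambda_{i-1}$. Next choose the ratio $r/\Delta\le1/4$ so small that, by (23), $\pi\le2^{-i-1}\bar\beta(\lambda)$ and the last condition in (19) holds. Keeping this ratio fixed, choose $\Delta$ small enough for the dimension bound above and for $\log\Delta/\log r\ge1-1/i$. Finally choose $\delta_i\le r$ to satisfy (19).

Then (18) gives $\beta\le\bar\beta$. The parameters exposed at every stage have dimension at least one, and by Lemma 4 they belong to $E_0$. ■
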